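# On Socially Fair Low-Rank Approximation with a Shared Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\ell$ groups must be compressed by the same linear map, but each group may decompress in its own way. We ask how much a group loses compared with its own best rank-$k$ approximation. We show that $k+\ell-1$ shared features always suffice for a loss of $\sqrt{\ell}$, in every unitarily invariant norm and independently of $k$ and the dimension. Such features can be found in polynomial time up to a factor $1+\varepsilon$. The factor $\sqrt\ell$ is optimal, and no number of additional features that is independent of $k$ improves it. We then determine the Frobenius loss up to constants for every larger number of features, and show that it disappears at $(1+o(1))k\sqrt{\ell}$ features. With exactly $k$ features, the best encoder can be approximated within $O(\ell)$, and a factor $\ell^{1-\delta}$ is NP-hard.

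## 1 Introduction

Dimensionality reduction has two parts. An *encoder* turns an observation into a few features, and a *decoder* turns the features back into an estimate of the observation. When the data consists of groups $A^{(1)},\dots,A^{(\ell)}$ with $A^{(i)}\in\mathbb R^{n_i\times d}$, one must decide which parts the groups share.

Song, Vakilian, Woodruff and Zhou [SVWZ24] study two choices. In their socially fair low-rank approximation, all groups are projected onto one subspace, so both parts are shared. In their socially fair column subset selection, the objective is $\max_i\|A^{(i)}CB^{(i)}-A^{(i)}\|_F$. Here each group has its own decoder $B^{(i)}$, but the shared encoder $C$ may only select columns.

**Shared encoders.** We study the common relaxation of these problems, in which the decoders are separate and $C\in\mathbb R^{d\times r}$ is arbitrary. We call $r$ the number of features and write
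$$\operatorname{err}(A,C)=\min_B\|ACB-A\|_F .$$
This models a measurement device that is the same for everyone, followed by an analysis that may be tailored to the group.

The relaxation changes what can be guaranteed. Take $A^{(1)}=(1,0)$, $A^{(2)}=(0,1)$ and $k=1$. Each group alone has error zero. Every common line and every single column leaves some group with positive error, whereas the encoder $C=(1,1)^\top$ is lossless for both.

It therefore makes sense to compare every group with its *own* best rank-$k$ approximation $A^{(i)}_k$. The *price* $\rho_F(k,r,\ell)$ is the infimum of all $\rho$ such that any $\ell$ groups, in any dimension, admit an encoder with $r$ features satisfying
$$\operatorname{err}(A^{(i)},C)\le\rho\,\|A^{(i)}-A^{(i)}_k\|_F\qquad\text{for all } i\in[\ell].$$
We define $\rho_2$ in the same way for the spectral norm. Our question is:

> *What is the price of sharing an encoder, and how many additional features does it take to reduce it?*

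A Gaussian encoder with $k+p$ features has Frobenius loss of order $\sqrt{1+k/p}$ once $p\gtrsim\log\ell$ [HMT11]. This loss grows with $k$ even when there are only two groups.

### 1.1 Our Contributions and Technical Overview

Throughout, $\ell\ge2$ and $r=k+p$.

**Few additional features.** Our main result removes the dependence on $k$ and has the optimal dependence on $\ell$.

**Theorem 1.1.** *Let $w_1,\dots,w_\ell>0$ sum to one. Any $\ell$ groups admit an encoder $C$ with $k+\ell-1$ features and decoders $B^{(i)}$ of rank at most $k$ such that*
$$\|A^{(i)}CB^{(i)}-A^{(i)}\|\le w_i^{-1/2}\,\|A^{(i)}-A^{(i)}_k\|$$
*for every $i$ and every unitarily invariant norm. In particular, all groups can be given the factor $\sqrt\ell$. For any $p\ge2$, an encoder with $k+p$ features can give all groups the factor $\sqrt{\ell+\ell^2/(p-1)}$. These last two factors are achieved up to $1+\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.*

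**Theorem 1.2.** *If $p<s:=\lfloor k/(\ell-1)\rfloor$, then $\rho_2(k,k+p,\ell)\ge\sqrt\ell$ and $\rho_F(k,k+p,\ell)\ge\sqrt{\ell(1-p/s)}$.*

Thus $\rho_2=\sqrt\ell$ exactly for $\ell-1\le p<s$, and $\sup_k\rho_F(k,k+p,\ell)=\sqrt\ell$ for every $p\ge\ell-1$.

Theorem 1.1 follows from a statement about real subspaces. It has the form of Ball's complex plank theorem [Bal01], with vectors replaced by subspaces of any dimension.

**Theorem 1.3.** *Let $\mathcal V_1,\dots,\mathcal V_\ell$ be $k$-dimensional subspaces of $\mathbb R^d$, and let $w_1,\dots,w_\ell>0$ sum to one. There is an orthogonal projection $P$ of rank at most $k+\ell-1$ such that $\|Pv\|_2^2\ge w_i\|v\|_2^2$ for all $i$ and all $v\in\mathcal V_i$.*

To prove it, we maximize a weighted product of the volumes that the subspaces retain under $P$, and then rotate a single feature. Over the reals such a rotation can hurt the other groups, which is the reason that the loss is linear in $\ell$ when $p=0$. With $p$ additional features, however, each group has a $p$-dimensional space of features orthogonal to its own subspace. Each other group imposes one linear inequality on that space. For $p\ge\ell-1$ these inequalities have a nonzero solution, and rotating it helps the chosen group at a controlled cost to the rest.

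**Many additional features.** We determine the Frobenius price up to constants for all $p\ge\ell-1$, and locate the point at which sharing becomes free.

**Theorem 1.4.** *For all $p\ge\ell-1$,*
$$\tfrac16\min\{\ell,1+k/p\}\le\rho_F(k,k+p,\ell)^2\le32\min\{\ell,1+k/p\}.$$

**Theorem 1.5.** *The least $r$ with $\rho_F(k,r,\ell)\le1$ is at least $k\sqrt\ell$. It is at most $(1+o(1))k\sqrt\ell$ as $\ell\to\infty$, uniformly in $k$. The least $r$ with $\rho_2(k,r,\ell)\le1$ is $k\ell$.*

The encoder for the Frobenius bound is a random subspace of the joint span of the groups' principal subspaces. Its surplus features recover an $r/(k\ell)$ fraction of each group's residual, while its misalignment adds a $k/r$ fraction. The two effects balance at $r=k\sqrt\ell$.

**No additional features.** For $r=k$, an adaptation of the known proofs of the zone theorem gives the price $1/\sin(\pi/2\ell)\approx2\ell/\pi$ (Proposition 4.1). We show that this is also essentially the limit of efficient computation.

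**Theorem 1.6.** *The problem $\min_{C\in\mathbb R^{d\times k}}\max_i\operatorname{err}(A^{(i)},C)$ has a randomized polynomial-time $O(\ell)$-approximation. For every $\delta>0$ it is NP-hard to approximate within $\ell^{1-\delta}$, even for $k=1$.*

For $1\le p<\ell-1$ our bounds do not match, and we leave that range open.

### 1.2 Related Work

Fair PCA with one shared subspace was introduced by Samadi et al. [STM+18] and developed in [TSS+19, SVWZ24, FRBP26]. A few additional dimensions suffice there to match the best *shared* $k$-dimensional subspace [STM+18, TSS+19]. Our benchmark is stronger, and a shared subspace needs $k\ell$ dimensions in the worst case to come within any finite factor of it. Matakos, Ordozgoiti and Thejaswi [MOT24] use our benchmark for column selection with two groups, and observe that $2k$ columns can be necessary.

For $k=1$, our geometric question is a plank problem. Given $\ell$ unit vectors, some unit vector has inner product at least $\sin(\pi/2\ell)$ in absolute value with all of them [JP17, OM21]. Over $\mathbb C$ the bound is $1/\sqrt\ell$ [Bal01]. Maximizing a product of linear forms is the method of [Bal01, OM21, Zha22], and our potential function is modeled on it. Glazyrin, Karasev and Polyanskii [GKP23] extend the method to polynomials. Applied as a black box to a product of $\ell$ determinants, their theorem gives a bound of order $1/(k\ell)$.

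Noethen [Noe19] constructs well-separated common complements of subspaces by induction on $k$, with bounds that deteriorate at each step. Peregudin [Per26] studies the approximability of power means of volumes retained by a common subspace. We use such volumes as a potential, but must control the smallest singular value for every group. Lemma 3.2 below is a variant of the analysis of Gaussian sketches in [HMT11].

### 1.3 Preliminaries

We write $P_{\mathcal W}$ for the orthogonal projection onto a subspace $\mathcal W$. The error of an encoder depends only on its column span $\mathcal C$, and does not increase when $\mathcal C$ grows. It is zero if $\mathcal C=\mathbb R^d$, so we assume $\dim\mathcal C=r<d$. Running times count real arithmetic operations, with the singular value decomposition as a polynomial-time primitive.

#### 1.3.1 Decoders

Let the columns of $V\in\mathbb R^{d\times k}$ be top $k$ right singular vectors of $A$, and let $\mathcal N$ be the orthogonal complement of their span. Put
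$$P=P_{\mathcal C},\qquad G=V^\top PV,\qquad \mathcal K=\mathcal C\cap\mathcal N .$$
If $G$ is invertible, then $PVG^{-1}V^\top P$ is the orthogonal projection onto the span of $PV$. Its complement in $\mathcal C$ is $\mathcal K$, so
$$P_{\mathcal K}=P-PVG^{-1}V^\top P,\qquad\dim\mathcal K=p. \tag{1}$$

**Lemma 1.7.** *Suppose $g=\lambda_{\min}(G)>0$.*

1. *Some decoder $B$ of rank at most $k$ satisfies $\|ACB-A\|\le g^{-1/2}\|A-A_k\|$ in every unitarily invariant norm.*
2. *Let $\Sigma=(A-A_k)^\top(A-A_k)$, and let $\mathcal J$ be the column span of $P_{\mathcal N}PV$. Then*
$$\operatorname{err}(A,C)^2\le\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma P_{\mathcal K})+g^{-1}\operatorname{tr}(\Sigma P_{\mathcal J}).$$

*Proof.* Let $T=VG^{-1}V^\top P$. Then $TV=V$, and $Ta$ is a linear function of $C^\top a$. The matrix $TP_{\mathcal N}$ has row space $\mathcal J$, and
$$TP_{\mathcal N}T^\top=VG^{-1}(G-G^2)G^{-1}V^\top=V(G^{-1}-I)V^\top .$$
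For $a\in\mathbb R^d$ put $b=P_{\mathcal N}a$. Then $(I-T)a=b-Tb$ and $b\perp Tb$, so
$$\|(I-T)a\|_2^2\le\|b\|_2^2+(g^{-1}-1)\|P_{\mathcal J}b\|_2^2. \tag{2}$$
In particular $\|I-T\|_2\le g^{-1/2}$. Decoding each row $a$ as $Ta$ leaves the residual $(A-A_k)(I-T)^\top$, which proves the first claim.

For the second claim, decode $a$ as $Pa+(I-P)Ta$. The residual is $(I-P)(I-T)a$. By (1), $P(I-T)a=P_{\mathcal K}a=P_{\mathcal K}b$, so the squared norm of the residual is $\|(I-T)a\|_2^2-\|P_{\mathcal K}b\|_2^2$. Apply (2) and sum over the rows. ∎

**Lemma 1.8.** *Let $A\in\mathbb R^{d\times d}$ be invertible, let $Z$ be an orthonormal basis of $\mathcal C^\perp$, and put $E=(Z^\top(A^\top A)^{-1}Z)^{-1}$. The optimal squared error is $\operatorname{tr}E$ in the Frobenius norm and $\lambda_{\max}(E)$ in the spectral norm.*

*Proof.* In both norms, the optimal residual is the projection of $A$ onto the orthogonal complement of the columns of $AC$. This complement is spanned by $A^{-\top}Z$. The residual is therefore $A^{-\top}ZEZ^\top$, and its Gram matrix is $ZEZ^\top$. ∎

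Our lower bounds on the price use the matrices
$$A_{\mathcal V}=MP_{\mathcal V}+P_{\mathcal V^\perp},\qquad\dim\mathcal V=k,$$
for a large number $M$. Their squared rank-$k$ error is $d-k$ in the Frobenius norm and $1$ in the spectral norm, and
$$E^{-1}=Z^\top\left(P_{\mathcal V^\perp}+M^{-2}P_{\mathcal V}\right)Z. \tag{3}$$

#### 1.3.2 Standard Inequalities

We use the following facts. A Gaussian matrix has independent standard normal entries.

* **(F1)** [DS01] With probability at least $1-2e^{-t}$, all singular values of an $n\times s$ Gaussian matrix with $s\le n$ lie within $\sqrt s+\sqrt{2t}$ of $\sqrt n$.
* **(F2)** [Ede88] A $k\times k$ Gaussian matrix has $\sigma_{\min}\le\delta/\sqrt k$ with probability $O(\delta)$.
* **(F3)** [LM00] Let $X=\sum_j a_j\xi_j^2$, with $a_j\ge0$ and independent standard normal $\xi_j$. Each of the events $X>\mathbb EX+2\|a\|_2\sqrt t+2\|a\|_\infty t$ and $X<\mathbb EX-2\|a\|_2\sqrt t$ has probability at most $e^{-t}$.
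* **(F4)** (Bernstein–Szegő, see [BE95].) A real trigonometric polynomial $f$ of degree at most $\ell$ with $F=\max|f|>0$ satisfies $f'^2+\ell^2f^2\le\ell^2F^2$. Hence $\arcsin(f/F)$ is $\ell$-Lipschitz.

## 2 Shared Encoders with Few Additional Features

### 2.1 Lower Bounds

In the hard instance, the groups have mutually orthogonal residual spaces.

**Lemma 2.1.** *Let $s>p$ and $1\le\ell'\le\ell$ be integers with $(\ell'-1)s\le k$. Then $\rho_2(k,k+p,\ell)^2\ge\ell'$ and $\rho_F(k,k+p,\ell)^2\ge\ell'(1-p/s)$.*

*Proof.* Let $d=k+s\ge\ell's$, and choose mutually orthogonal $s$-dimensional subspaces $\mathcal N_1,\dots,\mathcal N_{\ell'}$. Take the groups $A_{\mathcal V_i}$ with $\mathcal V_i=\mathcal N_i^\perp$, repeating groups if $\ell'<\ell$.

For any encoder, $Z$ has $m=s-p$ columns and $\sum_i\operatorname{tr}(Z^\top P_{\mathcal N_i}Z)\le m$. By (3), for some group the average eigenvalue of $E^{-1}$ is at most $1/\ell'+M^{-2}$. By convexity, the average eigenvalue of $E$ is then at least $(1/\ell'+M^{-2})^{-1}$, and so is the largest. Apply Lemma 1.8 and let $M\to\infty$. ∎

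Taking $\ell'=\ell$ proves Theorem 1.2.

### 2.2 Local Search Algorithm

Let $V_j$ be an orthonormal basis of $\mathcal V_j$. Put $G_j=V_j^\top PV_j$ and $\mathcal K_j=\mathcal C\cap\mathcal V_j^\perp$, and define
$$\Phi(\mathcal C)=\sum_{j=1}^\ell\log\det G_j\le0,\qquad\Lambda(\mathcal C)=\max_j\frac1{\lambda_{\min}(G_j)}.$$
By Lemma 1.7, every group loses a factor of at most $\sqrt\Lambda$. The target value of $\Lambda$ is
$$\Lambda_p=\begin{cases}\ell&\text{if }p\ge\ell-1,\\ \ell+\ell^2/(p-1)&\text{if }2\le p<\ell-1,\\ 1/\sin^2(\pi/2\ell)&\text{if }p=0.\end{cases}$$

For unit vectors $x\perp\mathcal C$ and $y\in\mathcal C$, let $\mathcal C_\theta$ be obtained from $\mathcal C$ by replacing $y$ with $y\cos\theta+x\sin\theta$ and keeping $\mathcal C\cap y^\perp$.

> **Algorithm 1** (local search for a shared encoder)
>
> **Input:** $V_1,\dots,V_\ell$, a value $p$ for which $\Lambda_p$ is defined, and $\varepsilon\in(0,1/2]$.
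>
> 1. Let $\mathcal C$ be the span of a $d\times(k+p)$ Gaussian matrix.
> 2. While $\Lambda(\mathcal C)>(1+\varepsilon)\Lambda_p$, choose $x,y,\theta$ by Lemma 2.3, 2.4 or 4.2, and set $\mathcal C\leftarrow\mathcal C_\theta$.
> 3. Return an orthonormal basis of $\mathcal C$.

We first compute the effect of a rotation. Assume that all $G_j$ are invertible, and define
$$h_j=PV_jG_j^{-1}V_j^\top x,\qquad\lambda_j=1+\|h_j\|_2^2,\qquad\gamma_j=\langle h_j,y\rangle,\qquad\kappa_j=\|P_{\mathcal K_j}y\|_2^2 .$$
Note that $h_j\in\mathcal C$ and $h_j\perp\mathcal K_j$, and that $h_j$ and $\lambda_j$ depend on $x$ but not on $y$.

**Lemma 2.2.** *The maximum of $\lambda_j$ over unit vectors $x\perp\mathcal C$ is $1/\lambda_{\min}(G_j)$. Moreover,*
$$\frac{\det G_j(\mathcal C_\theta)}{\det G_j(\mathcal C)}=(\cos\theta+\gamma_j\sin\theta)^2+\lambda_j\kappa_j\sin^2\theta. \tag{4}$$

*Proof.* Drop the index $j$, and put $a=V^\top x$ and $b=V^\top y$. Then $\|h\|_2^2=a^\top G^{-1}a$. Its maximum over $x$ is the largest eigenvalue of
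$$G^{-1/2}V^\top(I-P)VG^{-1/2}=G^{-1}-I,$$
which proves the first claim.

We have $a^\top G^{-1}a=\lambda-1$ and $a^\top G^{-1}b=\gamma$, and (1) gives $b^\top G^{-1}b=1-\kappa$. The space $\mathcal C_\theta$ is the orthogonal complement of $x\cos\theta-y\sin\theta$ in $\mathcal C\oplus\mathbb Rx$. Hence $G(\mathcal C_\theta)=G+aa^\top-uu^\top$ with $u=a\cos\theta-b\sin\theta$. By the matrix determinant lemma, the ratio in (4) is
$$\lambda\,(1-u^\top G^{-1}u)+(a^\top G^{-1}u)^2,$$
where
$$1-u^\top G^{-1}u=(2-\lambda)\cos^2\theta+2\gamma\cos\theta\sin\theta+\kappa\sin^2\theta,$$
$$a^\top G^{-1}u=(\lambda-1)\cos\theta-\gamma\sin\theta .$$
Expanding gives (4). ∎

In terms of $t=\tan\theta$, the ratio (4) equals
$$\frac{(1+t\gamma_j)^2+t^2\lambda_j\kappa_j}{1+t^2}.$$
The denominator is the same for all groups. The numerator can fall below one only if $t\gamma_j<0$. The next lemma shows that $\ell-1$ additional features let us avoid this for all groups at once.

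**Lemma 2.3.** *Let $p\ge\ell-1$. For each $i$ there are $x,y$ such that, for all $t>0$, the ratio (4) is at least $1/(1+t^2)$ for every $j\ne i$ and equals*
$$\frac{1+t^2/\lambda_{\min}(G_i)}{1+t^2}$$
*for $j=i$. If $\Lambda\ge(1+\varepsilon)\ell$, then some such rotation increases $\Phi$ by at least $\varepsilon^2/5$.*

*Proof.* Choose $x$ with $\lambda_i=1/\lambda_{\min}(G_i)$. Since $\dim\mathcal K_i=p>\ell-2$, some unit vector $y\in\mathcal K_i$ is orthogonal to $\ell-2$ of the $\ell-1$ vectors $h_j$ with $j\ne i$. Choose the sign of $y$ so that its inner product with the remaining vector is nonnegative. Then $\gamma_j\ge0$ for all $j\neq i$, while $\gamma_i=0$ and $\kappa_i=1$. The first claim follows from (4).

For the second claim, let $i$ attain $\Lambda$ and take $t^2=\varepsilon/(2\ell)$. The increase is at least
$$\log(1+t^2\Lambda)-\ell t^2\ge\log\left(1+\frac{\varepsilon(1+\varepsilon)}2\right)-\frac\varepsilon2\ge\frac{\varepsilon^2}2-\frac{\varepsilon^2(1+\varepsilon)^2}8\ge\frac{\varepsilon^2}5 .\qquad∎$$

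**Proof of Theorem 1.3.** If $d\le k+\ell-1$, take $P=I$. Otherwise, let $\mathcal C$ maximize $\sum_jw_j\log\det G_j$ over subspaces of dimension $k+\ell-1$. This function is upper semicontinuous on a compact set and finite for generic $\mathcal C$. So a maximizer exists, and all of its matrices $G_j$ are invertible.

Fix $i$. By Lemma 2.3 and maximality,
$$w_i\log\left(1+\frac{t^2}{\lambda_{\min}(G_i)}\right)\le\log(1+t^2)\qquad\text{for all }t>0.$$
Dividing by $t^2$ and letting $t\to0$ gives $\lambda_{\min}(G_i)\ge w_i$. ∎

For smaller $p$, the linear inequalities may have no nonzero solution. We instead bound the total damage to the other groups, by averaging over all of their spaces $\mathcal K_j$.

**Lemma 2.4.** *Let $p\ge2$ and $\beta=1+\ell/(p-1)$. If $\Lambda\ge(1+\varepsilon)\ell\beta$, then some rotation increases $\Phi$ by at least $\varepsilon^2/(128\ell^3)$.*

*Proof.* Choose $i$ and $x$ with $\lambda_i=\Lambda$, so that $\lambda_j\le\Lambda$ for all $j$. Consider the symmetric operator
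$$Q=\sum_j\left(\lambda_jP_{\mathcal K_j}-h_jh_j^\top\right)$$
on $\mathcal C$. Let $\mu$ be its largest eigenvalue, and let $y$ be a corresponding unit eigenvector.

The subspace $\mathcal K_1+\dots+\mathcal K_\ell$ has dimension at most $\ell p$. The trace of $Q$ on this subspace is at least $\sum_j(p\lambda_j-\|h_j\|_2^2)\ge(p-1)\sum_j\lambda_j$. Therefore $\mu>0$ and
$$\sum_j\lambda_j\le\frac{\mu\ell p}{p-1}.$$
The trace of $Q$ on $\mathcal K_i$ is at least $p\Lambda-\sum_j\lambda_j$ and at most $p\mu$. Together these bounds give $\Lambda\le\beta\mu$. Since $\beta\le2\ell$,
$$\mu-\ell\ge\frac\Lambda\beta\cdot\frac\varepsilon{1+\varepsilon}\ge c\Lambda,\qquad\text{where } c=\frac{\varepsilon}{4\ell}.$$

Put $q_j=\lambda_j\kappa_j-\gamma_j^2$. Then $|q_j|\le\Lambda$ and $\sum_jq_j=\mu$. For group $j$, the product of the numerators at $t$ and at $-t$ is
$$\left(1+t^2(\gamma_j^2+\lambda_j\kappa_j)\right)^2-4t^2\gamma_j^2\ge1+2t^2q_j .$$
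Take $t^2=c/(4\ell\Lambda)$, and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. The average increase of $\Phi$ over the two signs of $t$ is at least
$$t^2(\mu-\ell)-2\ell t^4\Lambda^2\ge\frac{c^2}{8\ell}=\frac{\varepsilon^2}{128\ell^3}.\qquad∎$$

**Proof of Theorem 1.1.** Let $\mathcal V_i$ be spanned by top $k$ right singular vectors of $A^{(i)}$. The weighted bound follows from Theorem 1.3 and Lemma 1.7. For $p\ge2$, Lemma 2.4 shows that a maximizer of $\Phi$ has $\Lambda\le\ell+\ell^2/(p-1)$.

It remains to analyze Algorithm 1. Let $\Gamma$ be its initial Gaussian matrix. Then $G_j\succeq V_j^\top\Gamma\Gamma^\top V_j/\|\Gamma\|_2^2$. By (F1), (F2) and a union bound, with probability at least $0.9$ all $j$ satisfy $\lambda_{\min}(G_j)=\Omega(1/(\ell^2kd))$. The initial potential is then at least $-O(k\ell\log(d\ell))$.

The potential never exceeds zero, and each iteration increases it by $\Omega(\varepsilon^2/\ell^3)$. Hence there are $O(k\ell^4\varepsilon^{-2}\log(d\ell))$ iterations, each consisting of polynomially many matrix operations. ∎

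## 3 Shared Encoders with Many Additional Features

### 3.1 Lower Bounds

For Theorem 1.4, apply Lemma 2.1 with $s=2p$ and $\ell'=\min\{\ell,1+\lfloor k/2p\rfloor\}$. Since $1+\lfloor k/2p\rfloor\ge(1+k/p)/3$, this gives
$$\rho_F^2\ge\ell'/2\ge\tfrac16\min\{\ell,1+k/p\}.$$

For Theorem 1.5, we make the principal subspaces orthogonal instead of the residual spaces.

**Lemma 3.1.** *If $r<k\sqrt\ell$, then $\rho_F(k,r,\ell)>1$. If $r<k\ell$, then $\rho_2(k,r,\ell)>1$.*

*Proof.* Let $d=k\ell$, and take the groups $A_{\mathcal V_i}$ for mutually orthogonal $\mathcal V_i$. For any encoder, $\sum_i\operatorname{tr}G_i=r$. So for some group, the eigenvalues $g_1,\dots,g_k$ of $G_i$ have average at most $r/d$.

By (3), $E^{-1}=I-(1-M^{-2})Z^\top P_{\mathcal V_i}Z$. The matrices $Z^\top P_{\mathcal V_i}Z$ and $I-G_i$ have the same nonzero eigenvalues. The function
$$\varphi(u)=\frac1{1-(1-M^{-2})u}-1$$
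is increasing and convex on $[0,1]$, with $\varphi(0)=0$. Therefore
$$\operatorname{tr}E=d-r+\sum_{b=1}^k\varphi(1-g_b)\ge d-r+k\,\varphi(1-r/d),$$
and $\lambda_{\max}(E)\ge1+\varphi(1-r/d)$.

As $M\to\infty$, these lower bounds tend to $(d-k)+(kd/r-r)$ and $d/r$. The first exceeds $d-k$ when $r^2<k^2\ell$. The second exceeds $1$ when $r<k\ell$. ∎

### 3.2 Random Encoders

**Lemma 3.2.** *If $p\ge\max\{4,\ell-1\}$, then $\rho_F(k,k+p,\ell)^2\le32(1+k/p)$.*

*Proof.* Let $C$ be Gaussian and fix a group $A$, with singular values $\sigma_j$ and right singular vectors $v_j$. Put $\Omega=V^\top C$ and $\tau=\|A-A_k\|_F^2$. The decoder $\Omega^\dagger V^\top$ has squared error $\tau+X$, where
$$X=\sum_{j>k}\sigma_j^2\,\|v_j^\top C\,\Omega^\dagger\|_2^2 .$$

For $j>k$, the vector $v_j^\top C$ is independent of $\Omega$. So $\|v_j^\top C\,\Omega^\dagger\|_2^2$ is distributed as $\xi^\top(\Omega\Omega^\top)^{-1}\xi$ for an independent standard normal $\xi\in\mathbb R^k$. By Hotelling's identity, this is the law of a ratio $\chi^2_k/\chi^2_{p+1}$ of independent variables.

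Let $q=\lfloor p/4\rfloor$. Minkowski's inequality and the moments of the chi-squared distribution give
$$(\mathbb EX^q)^{1/q}\le\tau\,\frac{k+2q}{p+1-2q}\le\tau\,(1+2k/p).$$
Also $(2\ell)^{1/q}\le(8q+8)^{1/q}\le16$. By Markov's inequality, $X\le16\tau(1+2k/p)$ with probability at least $1-1/(2\ell)$. A union bound over the groups completes the proof. ∎

Theorem 1.1 gives $\rho_F^2\le\ell$ for all $p\ge\ell-1$. This also covers the case $p\le3$, in which $\ell\le4$. Theorem 1.4 follows.

To bring the price down to one, we must also account for the part of the residual that the additional features recover.

**Lemma 3.3.** *Fix $\eta\in(0,1)$. For all sufficiently large $\ell$ and all $k$, the choice $r=\lceil(1+\eta)k\sqrt\ell\rceil$ gives $\rho_F(k,r,\ell)\le1$.*

*Proof.* We first reduce to dimension $D=k\ell$. Padding with zero columns if necessary, assume $d\ge D$. Let $U\in\mathbb R^{d\times D}$ be an orthonormal basis of a space containing the top $k$ right singular vectors of every group. For a group $A$, put $A'=AU$ and $R=\|A(I-UU^\top)\|_F^2$. Then
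$$\operatorname{err}(A,UC')^2\le\operatorname{err}(A',C')^2+R,$$
and, since $A_kU$ has rank at most $k$,
$$\|A'-A'_k\|_F^2+R\le\|A-A_k\|_F^2 .$$
It therefore suffices to treat the groups $A'$, and we assume $d=D$ from now on.

Let $\mathcal C$ be a uniformly random $r$-dimensional subspace, and put $t=2\ln\ell$. As $\ell\to\infty$, the ratios $k/r$, $r/D$ and $t/r$ tend to zero uniformly in $k$. Fix a group $A$ and a rank $h\in\{k,k+1\}$. We apply the second part of Lemma 1.7 with $h$ in place of $k$. Write $\tau_h=\operatorname{tr}\Sigma$. If $\tau_h=0$ the error is zero, so assume $\tau_h>0$ and put $\nu=\|\Sigma\|_2/\tau_h\le1$.

Writing $\mathcal C$ as the span of a Gaussian matrix, (F1) gives
$$g\ge\frac{(\sqrt r-\sqrt h-\sqrt{2t})^2}{(\sqrt D+\sqrt r+\sqrt{2t})^2}=(1-o(1))\frac rD$$
with probability $1-O(e^{-t})$.

The law of $\mathcal C$ is invariant under orthogonal maps of $\mathcal N$. Hence each of $\mathcal K$ and $\mathcal J$ is a uniformly random subspace of $\mathcal N$. Almost surely, their dimensions are $r-h$ and $h$.

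A uniformly random $s$-dimensional subspace of $\mathcal N$ is the span of a $(D-h)\times s$ Gaussian matrix $\Gamma$. For $s\le r$, (F1) shows that with probability $1-O(e^{-t})$ its projection lies between $(1-o(1))\Gamma\Gamma^\top/D$ and $(1+o(1))\Gamma\Gamma^\top/D$. The variable $\operatorname{tr}(\Sigma\Gamma\Gamma^\top)$ has the form in (F3), with mean $s\tau_h$, $\|a\|_2^2\le s\nu\tau_h^2$ and $\|a\|_\infty=\nu\tau_h$. Thus, with probability $1-O(e^{-t})$,
$$\operatorname{tr}(\Sigma P_{\mathcal K})\ge(1-o(1))\frac rD\,\tau_h,\qquad\operatorname{tr}(\Sigma P_{\mathcal J})\le(1+o(1))\frac hD\left(1+2\sqrt{\nu t}+2\nu t\right)\tau_h .$$
On these events, Lemma 1.7 yields
$$\frac{\operatorname{err}(A,C)^2}{\tau_h}\le1-(1-o(1))\frac rD+(1+o(1))\frac hr\left(1+2\sqrt{\nu t}+2\nu t\right). \tag{5}$$

We now choose $h$ according to the spectrum of $A$.

* If $\sigma_{k+1}^2\le\tau_k/t^2$, take $h=k$. Then $\nu t\to0$, and the right side of (5) is at most
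$$1-\frac{1+\eta-o(1)}{\sqrt\ell}+\frac{(1+\eta)^{-1}+o(1)}{\sqrt\ell}<1.$$
* Otherwise take $h=k+1$. Then $\tau_{k+1}\le(1-t^{-2})\tau_k$, and (5) gives
$$\operatorname{err}(A,C)^2\le\left(1+O(t/\sqrt\ell)\right)(1-t^{-2})\,\tau_k\le\tau_k .$$

Each group fails with probability $O(\ell^{-2})$, so a union bound completes the proof. ∎

With $k\ell$ features, the encoder can contain every $\mathcal V_i$, and Lemma 1.7 gives $\rho_2\le1$. Together with Lemmas 3.1 and 3.3, this proves Theorem 1.5.

## 4 Shared Encoders with No Additional Features

**Proposition 4.1.** $\rho_F(k,k,\ell)=\rho_2(k,k,\ell)=1/\sin(\pi/2\ell)$.

### 4.1 Lower Bounds

For the lower bound in Proposition 4.1, let $d=k+1$. Let $u_1,\dots,u_\ell$ be unit vectors spanning equally spaced lines in a plane, and take the groups $A_{\mathcal V_i}$ with $\mathcal V_i=u_i^\perp$. Now $Z$ is a single unit vector $z$, and $|\langle z,u_i\rangle|\le\sin(\pi/2\ell)$ for some $i$. By (3), that group has squared error at least $(\sin^2(\pi/2\ell)+M^{-2})^{-1}$ in both norms. Let $M\to\infty$.

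The hardness proof uses a similar dense family of groups, but leaves two openings in it to represent the values of a Boolean variable.

**Proof of hardness in Theorem 1.6.** Take a 3-SAT formula with $n$ variables and $m\ge1$ clauses, each on three distinct variables. Let $L$ be a multiple of $10$, to be fixed below. We work in $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$, so an encoder is a vector $c$.

For a coordinate vector $e$, a vector $f\perp e$ with $\|f\|_2\ge1$, and a number $t$, define the group
$$A(e,f,t)=\begin{bmatrix}L(f-te)^\top\\ e^\top\end{bmatrix}.$$
If $Ac=0$, its error is $\|A\|_F\ge L$. If $\langle e,c\rangle\ne0$, put $s=\langle f,c\rangle/\langle e,c\rangle$. The unit normal to $Ac$ is then proportional to $(1,-L(s-t))$, and projecting onto it gives
$$\operatorname{err}(A,c)^2=\frac{\|f\|_2^2+s^2}{(s-t)^2+L^{-2}}. \tag{6}$$

The instance consists of the following groups, where $t$ ranges over multiples of $1/L$.

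* For each variable $j$, include $A(e_0,e_j,t)$ and $A(e_j,e_0,t)$ for all $|t|\le0.9$.
* For each clause, let $f$ be the sum of $\pm e_j$ over its variables, with a minus sign for a negated literal. Include $A(e_0,f,t)$ for all $t\in[-4,-2]$.

The number of groups satisfies $L\le\ell\le4L(n+m)$.

Suppose the formula is satisfiable. Set $c_0=1$, and set $c_j=\pm1$ according to a satisfying assignment. Then $s=\pm1$ in the variable groups, and $s\in\{-1,1,3\}$ in the clause groups. By (6), every squared error is at most $200$.

Conversely, suppose that every squared error is less than $L^2/2$. Then $(c_0,c_j)\ne(0,0)$ for every $j$. By (6), neither $c_j/c_0$ nor $c_0/c_j$ lies in $[-0.9,0.9]$ when it is defined. Hence $c_0\ne0$ and $0.9<|c_j/c_0|<10/9$ for every $j$.

Assign the variables according to the signs of $c_j/c_0$. A violated clause would have $s\in[-10/3,-2.7]$, and by (6) one of its groups would have squared error at least $L^2/2$. So the assignment satisfies the formula.

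The optimal errors in the two cases differ by a factor of at least $L/20$. For $L=10\,(80(n+m))^{\lceil1/\delta\rceil}$, the reduction has polynomial size and $\ell^\delta>80(n+m)$. Therefore $\ell^{1-\delta}<L/20$. ∎

### 4.2 Approximation Algorithm

When $p=0$, the right side of (4) is a perfect square. The one-variable argument of [Zha22, GKP23] then applies along each rotation.

**Lemma 4.2.** *Let $p=0$. If $\Lambda\ge(1+\varepsilon)/\sin^2(\pi/2\ell)$, then a rotation that increases $\Phi$ by $\Omega(\varepsilon^2)$ can be found in polynomial time.*

*Proof.* Choose $i$ and $x$ with $\lambda_i=\Lambda$, and let $y=h_i/\|h_i\|_2$. All $\kappa_j$ vanish. By (4), the increase of $\Phi$ is $2\log|f(\theta)|$, where
$$f(\theta)=\prod_j(\cos\theta+\gamma_j\sin\theta)$$
is a trigonometric polynomial of degree at most $\ell$ with $f(0)=1$.

The $i$-th factor has a zero $\theta_0\in(-\pi/2,\pi/2)$ with $\sin^2\theta_0=1/\Lambda$. Since $(1+\varepsilon)^{-1/2}\le1-\varepsilon/3$ and the sine is concave on $[0,\pi/2]$, we have $|\theta_0|\le(1-\varepsilon/3)\pi/(2\ell)$. By (F4), $F=\max|f|$ satisfies $\arcsin(1/F)\le\ell|\theta_0|$. Hence $F\ge1/\cos(\varepsilon\pi/6)$.

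Evaluate $f$ on a grid of spacing $\varepsilon/(2\ell)$. By (F4) again, some grid point satisfies $|f|\ge F\cos(\varepsilon/4)\ge1+\Omega(\varepsilon^2)$. ∎

It follows that a maximizer of $\Phi$ has $\Lambda\le1/\sin^2(\pi/2\ell)$. With Lemma 1.7, this completes the proof of Proposition 4.1.

The running-time analysis of Algorithm 1 applies unchanged. Every encoder with $k$ features has $\operatorname{err}(A^{(i)},C)\ge\|A^{(i)}-A^{(i)}_k\|_F$ for all $i$, so the output is an $O(\ell)$-approximation. This completes the proof of Theorem 1.6.

## 5 Conclusion

Separate decoders make it possible to serve every group relative to its own optimum with far fewer than $k\ell$ features. The price is about $2\ell/\pi$ with $k$ features and at most $\sqrt\ell$ with $k+\ell-1$ features. In the Frobenius norm it stays at $(1-o(1))\sqrt\ell$ while $p=o(k/\ell)$, and it reaches one at $(1+o(1))k\sqrt\ell$ features.

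The main open question is how many additional features are needed for the factor $\sqrt\ell$. For $k=1$, one suffices, by taking real and imaginary parts in Ball's theorem. We do not know whether one suffices for every $k$. Already for $d=r+1$, this is a question about covering a real sphere by cylinders with two-dimensional bases, of the kind considered in [Kad04, BL09]. It would also be interesting to know whether the price can be kept independent of $k$ when each feature may depend on only a few coordinates.
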